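# WHAT KERNEL DIFFUSION MODELS GENERATE: GAUSSIAN EQUIVALENCE AND SPIN-GLASS DYNAMICS AT POLYNOMIAL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-sample theories of denoising score matching describe the learned score at a fixed input, through its mean and variance over training sets. A sampler visits inputs that depend on the training set, so these theories do not say what is generated. We prove that the mean and the two-point covariance of the score determine the generated distribution. For a kernel denoiser trained on $P$ points in dimension $d$, an $N$-step stochastic sampler is within relative entropy $Nd^{2+o(1)}/P$ of the sampler driven by a Gaussian random field with the same two moments. The result covers smooth kernels, mixtures of thickened manifolds, and all polynomial sample sizes $P\ge d^{1+c}$. For isotropic Gaussian data and harmonic kernels, we solve the sampler at every critical scale $P\asymp d^k$, $k\ge2$. It obeys the dynamical equations of a non-reciprocal $(k+1)$-spin glass. These contain a memory term that changes the generated variance at leading order but is invisible in the test loss.

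## 1 INTRODUCTION

Anonymous (2026) use replicas to compute the ensemble mean and variance of a wide denoiser at small noise. They find that finite data bias the score, and they leave open how this bias affects the generated distribution, its mode coverage, and memorization.

The obstacle is feedback. After one step, the sampler's state is correlated with the error of the score, and the score is then evaluated at that state. In high dimension the error can be as large as the score itself. The inputs visited can then be exponentially unlikely under the distribution on which the score was analyzed. It is not clear that any fixed number of moments at fixed inputs describes this process.

We show that two moments are enough. The sampler's own noise makes its path almost independent of each single training point, although the path depends strongly on the training set as a whole. This yields a Gaussian integration by parts along the path. Only the random error of the score is replaced by a Gaussian. The mean score can be nonlinear, and the generated distribution can be multimodal.

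### 1.1 MAIN CONTRIBUTIONS

- **Gaussian equivalence for generation.** We prove the bound $Nd^{2+o(1)}/P$ for every learning rule satisfying two leave-one-out conditions (Theorem 1). The rate $d^2/P$ is optimal in this class.
- **Kernel denoisers on non-Gaussian data.** We verify these conditions without assumptions on the kernel eigenfunctions (Theorem 2). Consequences for mode weights and memorization follow (Corollary 3).
- **Closed equations at every critical sample size.** For Gaussian data and $P\asymp d^k$, we compute the limiting correlations of the sampler (Theorem 4).

## 2 RELATED WORK

**Generated distributions.** The closest rigorous work is Latourelle-Vigeant et al. (2026). For inner-product kernels and $P\asymp d$, they show that the reverse process linearizes and generates a Gaussian, using delocalization of the path relative to the training points. We treat the larger sample sizes at which the score remains nonlinear along the path. Wang et al. (2026) derive means and variances of linear denoisers and their sampling maps. Cui et al. (2025) describe generation by shallow autoencoders.

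**Score variability.** Vastola (2025) proposed describing a sampler by the mean and covariance of its score estimator. That derivation concerns the probability flow ODE and assumes that higher cumulants in a path integral can be neglected. Theorems 1 and 2 justify the analogous step for stochastic samplers and random training sets.

**Disordered dynamics.** Averaging the Girsanov density over the disorder goes back to Ben Arous & Guionnet (1995). Dembo et al. (2021) and Arnese & Hu (2026) prove universality for drifts that are linear in a matrix of independent entries. Like Arnese and Hu, we compare disorder-averaged drifts. Our drift is nonlinear in both the state and the samples, and its coordinates are dependent. The equations in Theorem 4 have the form found by Crisanti et al. (1993) and Cugliandolo & Kurchan (1993), and proved for Gaussian disorder by Ben Arous et al. (2006).

**Tools.** We use the covariance representation of Chatterjee (2008) and higher-order concentration in the style of Adamczak & Wolff (2015). The idea that noise and stability control adaptive queries comes from Dwork et al. (2015). The separation of harmonic degrees at polynomial sample sizes is due to Ghorbani et al. (2021).

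## 3 SETUP

Fix $c_0>0$ and let $d\to\infty$ with $d^{1+c_0}\le P\le d^{1/c_0}$.

**Data and denoiser.** The training set $X=(x_1,\dots,x_P)$ is i.i.d. from a law $p$ on $\mathbb R^d$. A noise level $s$ is drawn from any distribution, with $0\le\rho_s\le1$ and $c_0\le\sigma_s\le1/c_0$. Given a feature map $\phi$ into a separable Hilbert space $\mathcal H$, write $f_i(z,s)=\langle f_i,\phi(z,s)\rangle$. The denoiser $\hat f$ minimizes

$$\sum_{\mu=1}^P\mathbb E_{s,\epsilon}\big|\epsilon-f(\rho_sx_\mu+\sigma_s\epsilon,s)\big|^2+\kappa^2\sum_{i=1}^d|f_i|_{\mathcal H}^2,\qquad\epsilon\sim\mathcal N(0,I_d),\tag{1}$$

with $\kappa>0$ fixed. At a single noise level, this is the posterior mean studied by Anonymous (2026). We assume:

- **(A1)** For each $j\ge0$, the $j$-th derivative of $z\mapsto\phi(z,s)$ has multilinear norm at most $C_jd^{-j/2}$.
- **(A2)** The law $p$ is a mixture, with weights at least $c_0$, of laws of $\sqrt d\,\Psi(\vartheta)+v$. Here $\vartheta$ has density at least $c_0$ on a unit cube of fixed dimension. Each derivative of $\Psi$ has Euclidean norm bounded uniformly in $d$. The vector $v$ is independent of $\vartheta$ and has Poincaré constant at most $d^{o(1)}$.

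Assumption (A1) holds for the erf NNGP kernel and for the Gaussian kernel of bandwidth $\sqrt d$. Assumption (A2) allows separated clusters and curved manifolds with many weak transverse directions.

**Sampler.** Starting from $z_0$ independent of $X$, let

$$z_{n+1}=z_n+\tau_nb_n(z_n;X)+\sqrt{\tau_n}\,\xi_n,\qquad0\le n<N.\tag{2}$$

The $\xi_n$ are independent standard Gaussian vectors, $\tau_n>0$, $\sum_n\tau_n\le1/c_0$, and $N\le d^{1/c_0}$. The *kernel drift* is

$$b_n(z;X)=b_n^0(z)-\hat f(z,s_n)/\sigma_{s_n},\tag{3}$$

with $b_n^0$ deterministic. The steps may share one denoiser or use different denoisers trained on the same $X$. We write $\mathbb P$ for the law of $(z_0,\dots,z_N)$, averaged over $X$.

**The Gaussian baseline.** The ensemble moments at fixed inputs are

$$m_n(z)=\mathbb E\,b_n(z;X),\qquad\mathsf C_{nl}(z,z')=\mathrm{Cov}\big(b_n(z;X),b_l(z';X)\big).$$

Let $\mathbb G[m,\mathsf C]$ be the path law of Eq. (2) when $b$ is a Gaussian field with these moments. Each new value of the field is drawn conditionally on its values at the points already visited.

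**Asymptotic notation.** We write $F\prec a$, or $F=O_\prec(a)$, if $\|F\|_{L^r}\le C_{r,\delta}\,d^\delta a$ for all $r<\infty$ and $\delta>0$, uniformly in suppressed indices. Let $x'_\mu$ be an independent copy of $x_\mu$, and let $\Delta_\mu F$ be $F$ minus its value with $x'_\mu$ in place of $x_\mu$. The operator $\mathbb E_\mu$ averages over $x_\mu$ and its copies. For a family $F_\omega$, we write $F_\omega\prec_\mu a$ if $\sup_\omega(\mathbb E_\mu|F_\omega|^r)^{1/r}\prec a$ for every $r$.

## 4 MAIN RESULTS

### 4.1 TWO MOMENTS DETERMINE THE GENERATED DISTRIBUTION

Call a drift *stable* if $\sup_{n,z}|b_n(z)-m_n(z)|\prec d^C$ for some $C$, and

$$\langle u,\Delta_\mu b_n(z)\rangle\prec_\mu P^{-1/2},\tag{S1}$$

$$\sum_{\nu\ne\mu}\zeta_\nu\langle u,\Delta_\mu\Delta_\nu b_n(z)\rangle\prec_\mu P^{-1/2}.\tag{S2}$$

The parameters range over $z\in\mathbb R^d$, $|u|\le1$ and $\zeta\in[-1,1]^P$. These conditions allow fluctuations of order one in every coordinate of the drift.

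**Theorem 1 (Gaussian equivalence).** *For every stable drift,*

$$\mathrm{KL}\big(\mathbb P\,\|\,\mathbb G[m,\mathsf C]\big)\prec\frac{Nd^2}{P}.\tag{4}$$

*More generally, suppose that a mean $\bar m$ and a covariance kernel $\bar{\mathsf C}$ satisfy $|m-\bar m|\le\varepsilon_m$ and $\|\mathsf C-\bar{\mathsf C}\|_{\rm op}\le\varepsilon_C\le1$ at all inputs. Then*

$$\mathrm{KL}\big(\mathbb P\,\|\,\mathbb G[\bar m,\bar{\mathsf C}]\big)\prec Nd^2/P+Nd\,\varepsilon_C^2+\varepsilon_m^2.$$

*There is a stable drift with $N=2$ for which the left side of Eq. (4) is at least $(d-1)^2/(24P)$.*

**Theorem 2 (Kernel denoisers).** *Under (A1) and (A2), the kernel drift (3) is stable. Hence it satisfies Eq. (4).*

Although $\mathbb P$ is an ensemble average, these theorems also describe individual trained models.

**Corollary 3.** *In the setting of Theorem 2, the following hold.*

1. **Typical samples.** *An event of probability $e^{-\Omega(d)}$ under $\mathbb G[m,\mathsf C]$ has probability $O_\prec(Nd/P+1/d)$ under $\mathbb P$.*
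2. **Mode coverage.** *Suppose $P\ge Nd^{2+c_0}$, and take a fixed number of Borel sets $U_i\subset\mathbb R^d$. Every fixed joint moment of the generated masses $\Pr(z_N\in U_i\mid X)$ differs by $o(1)$ from that of the masses generated by one realization of the Gaussian field.*
3. **No copying.** *Suppose every ball of radius $r_d$ has $p$-mass at most $d^{-\omega(1)}$. Then $\min_\mu|z_N-x_\mu|>r_d$ with probability $1-d^{-\omega(1)}$.*

### 4.2 SPIN-GLASS DYNAMICS AT THE CRITICAL SAMPLE SIZES

Let $p=\mathcal N(0,I_d)$ and $P=\lfloor\alpha d^k/k!\rfloor$, with $k\ge2$ and $\alpha>0$ fixed. Let $\psi_j(z)$ be the projection of $(z/\sqrt d)^{\otimes j}$ onto the space $\mathcal H_j$ of traceless symmetric tensors. Take

$$\phi(z)=\chi(|z|^2/d)\bigoplus_{j=0}^{k_{\max}}\sqrt{\gamma_j}\,\psi_j(z),\qquad\gamma_j>0,\quad k_{\max}\ge k,$$

where $\chi$ is a smooth cutoff with compact support. On the sphere $|z|^2=d$, this is a dot-product kernel with limiting spectral mass $\gamma_j$ in degree $j$.

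Fix $N$, the step sizes, and levels $\rho_n\in(0,1)$ with $\sigma_n^2=1-\rho_n^2$. Train one denoiser $\hat f_n$ at each level. Run the Euler scheme for the reverse Ornstein–Uhlenbeck process, so that $b_n^0(z)=z/2$ and $z_0\sim\mathcal N(0,I_d)$.

**The self-consistent equations.** Let $R_n>0$ be the unique solution of

$$R_n=\frac1{\kappa^2}\sum_{j>k}\gamma_j\rho_n^{2j}+\frac{\rho_n^{2k}}{\Lambda_n},\qquad\Lambda_n=\frac{\kappa^2}{\gamma_k}+\alpha(1-\theta_n\rho_n^{2k}),\qquad\theta_n=\frac{R_n}{1+R_n}.\tag{5}$$

Put

$$J_n=\frac1{1-\theta_n\rho_n^2},\qquad\eta_n=\frac{(1-\theta_n)\rho_n^{2k}}{\Lambda_n},\qquad a_n=1+\tau_n\big(\tfrac12-J_n\big),\qquad c_n=\tau_nJ_n\eta_n\rho_n^{1-k}.$$

Appendix C shows that $\alpha\eta_n^2<1$. Define a scalar process recursively by

$$Z_{n+1}=a_nZ_n+k\alpha\sum_{l<n}c_nc_l\,q_{nl}^{k-1}r_{nl}\,Z_l+w_n,\qquad q_{nl}=\mathbb EZ_nZ_l,\qquad r_{nl}=\frac{\partial Z_n}{\partial w_l}.\tag{6}$$

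Here $Z_0\sim\mathcal N(0,1)$, and $w$ is an independent centred Gaussian sequence with covariance

$$M_{nl}=\tau_n\delta_{nl}+\frac{\alpha c_nc_l}{1-\alpha\eta_n\eta_l}\,q_{nl}^k.\tag{7}$$

**Theorem 4.** *Suppose $\chi=1$ on $[0,q_*]$ for some $q_*>\max_nq_{nn}$. Then, in probability over the training set and the sampler,*

$$\langle z_n,z_l\rangle/d\longrightarrow q_{nl},\qquad0\le n,l\le N.$$

*In particular, a typical trained model generates samples with mean square $q_{NN}$ per coordinate.*

**Three effects of finite data.**

- *Bias.* The mean score is asymptotically $-J_nz$, whereas the true score is $-z$. As $\rho_n\to1$, Eq. (5) becomes the effective-ridge equation of Anonymous (2026), whose $R$ is our $\kappa^2R_n$, and $J_n$ becomes their overall scale $1+R/\kappa^2$.
- *Coloured noise.* The variance of the score supplies the second term of Eq. (7).
- *Memory.* The sum in Eq. (6) comes from a rank-one part of $\mathsf C$. This part carries a fraction $O(1/d)$ of the score variance, so it does not affect the limiting test loss per coordinate. Yet if $N\ge2$ and all $a_n>0$, deleting it strictly lowers $q_{NN}$, because every coefficient of the recursion is positive.

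## 5 DERIVATION SKETCH

**The averaged sampler is a filter.** After averaging over $X$, the drift of the path is the posterior mean of $b$ given the path so far. For a Gaussian field, this posterior mean solves a linear equation. It suffices to show that the true posterior mean solves the same equation up to an error $O_\prec(d\sqrt{N/P})$.

**Resampling along the path.** Replacing one sample changes the log-likelihood of the path by $O_\prec(\sqrt{d/P})$. Expanding an exact resampling identity in this quantity gives the linear equation, with a random resampling estimate in place of $\mathsf C$. Condition (S2) and a second use of the identity show that this estimate concentrates even at the inputs chosen by the sampler.

**The solvable case.** Rotation invariance reduces $\mathsf C$ to three scalars for each pair of noise levels. Two follow from a leave-one-out calculation. The third drops out of the dynamics by causality.

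## 6 DISCUSSION

Theorems 1 and 2 reduce generation by a kernel diffusion model to two quantities defined at fixed inputs. They also specify how accurately a theory must predict those quantities. Theorem 4 shows that the covariance is needed between distinct inputs and in operator norm. The mean and the variance per coordinate miss the memory term.

**Limitations and future directions.** The proofs require a smooth kernel, a fixed positive ridge, noise levels bounded away from zero, and noise at every sampler step. They do not cover deterministic samplers or feature learning. We do not know whether the factor $N$ is necessary. The lower bound concerns stable drifts in general, and particular kernels may do better. We evaluate $m$ and $\mathsf C$ explicitly only in Section 4.2. Doing so under (A2) would turn Corollary 3 into formulas for mode weights.

## AI USE STATEMENT

An AI system produced the results and the text. No numerical experiments were run.

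## A FULL DERIVATION OF GAUSSIAN EQUIVALENCE

### A.1 NOTATION AND STANDING ASSUMPTIONS

Auxiliary symbols are local to each appendix.

- **Domination.** The relation $\prec$ respects sums, products, conditional expectations, and maxima of polynomially many terms. An event is *negligible* if its probability is $d^{-\omega(1)}$. If $F\prec d^C$ and $a\ge d^{-C}$, then $F\prec a$ exactly when $\{|F|>d^\delta a\}$ is negligible for every $\delta>0$.
- **Copies.** At each index $\mu$ we keep finitely many independent copies of $x_\mu$. Only $X$ drives the path. The operators $\mathbb E_\mu$ and $\mathbb E_X=\prod_\mu\mathbb E_\mu$ act with the path held fixed.
- **Stability.** Averaging over any samples preserves $\prec_\mu$, by Minkowski's inequality. So (S1) and (S2) hold with $1-\mathbb E_\mu$ in place of $\Delta_\mu$. Averaging (S2) over random signs $\zeta_\nu$ gives
$$\Big(\sum_{\nu\ne\mu}\langle u,(1-\mathbb E_\mu)\Delta_\nu b_n(z)\rangle^2\Big)^{1/2}\prec_\mu P^{-1/2}.\tag{S3}$$
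The Efron–Stein inequality and (S1) give $\|\mathsf C_{nl}(z,z')\|_{\rm op}\prec1$.
- **Interpolation.** Let $t_n=\sum_{l<n}\tau_l$, and realize Eq. (2) as $dz=b_n(z_n)\,dt+dW$ on $[t_n,t_{n+1}]$, with $W$ a Brownian motion. We abbreviate $b_l=b_l(z_l;X)$, and likewise $m_l$ and $\mathsf C_{jl}$.

### A.2 THE PATH IS NEARLY INDEPENDENT OF EACH SAMPLE

**Lemma 5.** *Let $F_\omega$ be functions of the samples with $\sup_\omega|F_\omega|\prec d^C$ and $F_\omega\prec_\mu a$, where $a\ge d^{-C}$. If $\omega^*$ is a function of the path and of the samples with index other than $\mu$, then $F_{\omega^*}\prec a$.*

*Proof.* Let $\mathbb Q$ be the joint law in which the path is driven by $\mathbb E_\mu b$. Under $\mathbb Q$, the samples with index $\mu$ are independent of the path and the remaining samples. Hence $F_{\omega^*}\prec a$ under $\mathbb Q$. Applying (S1) to each coordinate also gives, under $\mathbb Q$,

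$$\mathcal E_t:=\int_0^t|b-\mathbb E_\mu b|^2\prec d/P.$$

So the event $E=\{\mathcal E_{t_N}\ge1\}\cup\{|F_{\omega^*}|>d^\delta a\}$ is $\mathbb Q$-negligible.

This event is determined by the samples and the path stopped when $\mathcal E$ reaches $1$. On that stopped $\sigma$-field, the Girsanov density of the true law with respect to $\mathbb Q$ has second moment at most $e$. The true probability of $E$ is therefore at most $(e\,\mathbb Q(E))^{1/2}$. □

### A.3 A RESAMPLING IDENTITY

Fix $t\in(t_n,t_{n+1}]$, and write $\mathbf E_t$ for expectation given the path up to $t$. Cut the last interval at $t$, so that $\tau_n$ now means $t-t_n$. For $l\le n$, let $y_l$ and $W_l=y_l-\tau_lb_l$ be the increments of $z$ and $W$. The likelihood of the path is

$$L(X)=\exp\sum_{l\le n}\big(\langle b_l,y_l\rangle-\tfrac12\tau_l|b_l|^2\big).$$

By Lemma 5, $|\Delta_\nu b_l|^2\prec d/P$. The Burkholder–Davis–Gundy inequality then gives

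$$\lambda_\nu:=\Delta_\nu\log L=\sum_l\langle\Delta_\nu b_l,W_l\rangle+\tfrac12\sum_l\tau_l|\Delta_\nu b_l|^2\prec\sqrt{d/P}.\tag{8}$$

For $A\subset\{1,\dots,P\}$, let $X_A$ agree with $X$ on $A$ and with a further copy $X''$ elsewhere. For nonempty $A$ put $\pi_A=\big(|A|\binom P{|A|}\big)^{-1}$. Then $\sum_A\pi_A\le1+\log P$ and $\sum_A\pi_A|A|=P$.

**Lemma 6.** *If $F$ is a function of $X$ and the path up to $t$, integrable in $X$, then*

$$\mathbf E_tF-\mathbb E_XF=\sum_A\pi_A\sum_{\nu\in A}\mathbf E_t\big[\Delta_\nu F(X_A)\tanh(\lambda_\nu/2)\big].\tag{9}$$

*Proof.* Given the path, the samples have density proportional to $L(X)$. Telescoping along a uniformly random order gives

$$F(X)-F(X'')=\sum_A\pi_A\sum_{\nu\in A}\big[F(X_A)-F(X_{A\setminus\nu})\big].$$

In expectation, the bracket may be replaced by $D=\Delta_\nu F(X_A)$. Swapping $x_\nu$ and $x'_\nu$ changes the signs of $D$ and $\lambda_\nu$, and turns $L$ into $L'=Le^{-\lambda_\nu}$. Therefore

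$$\mathbb E_X[DL]=\tfrac12\mathbb E_X[D(L-L')]=\tfrac12\mathbb E_X[D\tanh(\lambda_\nu/2)(L+L')]=\mathbb E_X[D\tanh(\lambda_\nu/2)L].\quad\square$$

The same telescoping and swap give the formula of Chatterjee (2008):

$$\mathrm{Cov}_X(F,F')=\tfrac12\sum_A\pi_A\sum_{\nu\in A}\mathbb E_X\big[\Delta_\nu F(X_A)\,\Delta_\nu F'(X)\big].\tag{10}$$

### A.4 THE RESAMPLING COVARIANCE CONCENTRATES ALONG THE PATH

Let $u$ be a unit vector determined by the path up to $t$. Fix $A$ and $j,l\le n$, and set

$$f_\nu=\langle u,\Delta_\nu b_j(X_A)\rangle,\qquad g_\nu=\Delta_\nu b_l(X),\qquad V=V_{A,l}=\sum_{\nu\in A}f_\nu g_\nu.$$

**Lemma 7.** $\mathbf E_t|V-\mathbb E_XV|\prec\sqrt{d/P}$.

*Proof.* *(i) Removing one index.* The vector $V^\mu=\sum_{\nu\in A\setminus\mu}(\mathbb E_\mu f_\nu)(\mathbb E_\mu g_\nu)$ involves no sample with index $\mu$. Writing a tilde for $1-\mathbb E_\mu$,

$$V-V^\mu=1_{\mu\in A}f_\mu g_\mu+\sum_{\nu\in A\setminus\mu}\big[(\mathbb E_\mu f_\nu)\tilde g_\nu+\tilde f_\nu\,\mathbb E_\mu g_\nu+\tilde f_\nu\tilde g_\nu\big].$$

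Pair this with a vector $v$, $|v|\le1$, determined by the path and the samples with other indices, and apply Lemma 5. The isolated term is $O_\prec(1/P)$ by (S1). The last sum is $O_\prec(1/P)$ by (S3) and Cauchy–Schwarz. In the other two sums, the coefficients $\mathbb E_\mu f_\nu$ and $\langle v,\mathbb E_\mu g_\nu\rangle$ do not involve index $\mu$, so (S2) applies after dividing them by their maximum modulus. Since $\max_\nu|\mathbb E_\mu f_\nu|\prec P^{-1/2}$,

$$|\langle v,V-V^\mu\rangle|\le O_\prec(P^{-1})+O_\prec(P^{-1/2})\max_{\nu\in A\setminus\mu}|\langle v,\mathbb E_\mu g_\nu\rangle|.\tag{11}$$

Taking $v$ to be each coordinate vector gives $|V-V^\mu|\prec\sqrt d/P$.

*(ii) The influence on the norm.* Let $a=\sqrt{d/P}$ and $H(v)=(a^2+|v-\mathbb E_XV|^2)^{1/2}$. The gradient of $H$ is bounded by $1$ and is $a^{-1}$-Lipschitz. So the vectors $v_\mu=\nabla H(V^\mu)$ satisfy $|v_\mu-v_\nu|\prec P^{-1/2}$. Since $v_\nu$ does not involve index $\nu$, Lemma 5 gives

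$$|\langle v_\mu,\mathbb E_\mu g_\nu\rangle|\le|\langle v_\nu,\mathbb E_\mu g_\nu\rangle|+|v_\mu-v_\nu|\,|\mathbb E_\mu g_\nu|\prec P^{-1/2}.$$

Using Eq. (11) with $v=v_\mu$,

$$|H(V)-H(V^\mu)|\le|\langle v_\mu,V-V^\mu\rangle|+|V-V^\mu|^2/a\prec1/P.\tag{12}$$

*(iii) Conclusion.* Apply Lemma 6 to $H(V)$, treating each triple $(x_\mu,x'_\mu,x''_\mu)$ as one sample. Steps (i) and (ii) remain valid when any fixed set of triples is replaced by independent copies, because Lemma 5 covers all copies. Replacing triple $\mu$ leaves $V^\mu$ unchanged, so every difference in Eq. (9) is $O_\prec(1/P)$ by Eq. (12). With Eq. (8) and $\sum_A\pi_A|A|=P$, this gives

$$\mathbf E_tH(V)=\mathbb E_XH(V)+O_\prec(\sqrt{d/P}).$$

Step (i) also holds, uniformly, for deterministic paths. Efron–Stein therefore gives $\mathbb E_XH(V)^2\le a^2+\sum_\mu\mathbb E_X|V-V^\mu|^2\prec d/P$. □

### A.5 THE UPPER BOUND IN THEOREM 1

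Put $\hat b_j=\mathbf E_tb_j$, and apply Lemma 6 to $\langle u,b_j\rangle$. By Eq. (8),

$$\tanh(\lambda_\nu/2)=\tfrac12\sum_l\langle\Delta_\nu b_l,W_l\rangle+O_\prec(d/P).$$

Since $f_\nu\prec P^{-1/2}$, we obtain

$$\langle u,\hat b_j-m_j\rangle=\tfrac12\sum_A\pi_A\sum_l\mathbf E_t\langle V_{A,l},W_l\rangle+O_\prec(d/\sqrt P).$$

Outside an exponentially rare event, $|W_l|\le2\sqrt{\tau_ld}$. Also $\sum_l\sqrt{\tau_l}\le C\sqrt N$. By Lemma 7, replacing $V_{A,l}$ by $\mathbb E_XV_{A,l}$ thus costs $O_\prec(d\sqrt{N/P})$. Equation (10) identifies the resulting sum as $\sum_l\langle u,\mathsf C_{jl}\mathbf E_tW_l\rangle$.

Choose $u$ along $\hat b_j-m_j-\sum_l\mathsf C_{jl}\mathbf E_tW_l$, which is determined by the path. Passing to $\bar m$ and $\bar{\mathsf C}$ gives

$$\hat b_j=\bar m_j+\sum_{l\le n}\bar{\mathsf C}_{jl}(y_l-\tau_l\hat b_l)+e_j,\qquad|e_j|\prec\varepsilon:=d\sqrt{N/P}+\varepsilon_C\sqrt{Nd}+\varepsilon_m.\tag{13}$$

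By Gaussian integration by parts, the posterior means $\hat g_j$ of the Gaussian field, computed from the same path, satisfy Eq. (13) with $e_j=0$. Thus $D_j=\hat b_j-\hat g_j$ solves $D_j+\sum_l\tau_l\bar{\mathsf C}_{jl}D_l=e_j$. Pairing with $\tau_jD_j$, summing, and using positivity of $\bar{\mathsf C}$ gives $\sum_j\tau_j|D_j|^2\le\sum_j\tau_j|e_j|^2$. The equation for $j=n$ then gives $|D_n|\prec\varepsilon$, uniformly in $t$.

The averaged path has density $\mathbb E_XL$ with respect to Wiener measure. By Itô's formula, this density is the stochastic exponential of $\int\langle\hat b_n,dz\rangle$. The same holds for the Gaussian model with $\hat g_n$. The relative entropy of the interpolated paths is therefore $\frac12\mathbb E\int|D_n|^2dt\prec\varepsilon^2$. Restricting to the grid can only decrease it. □

### A.6 THE LOWER BOUND AND COROLLARY 3

**Lower bound.** Take $x_\mu\sim\mathcal N(0,I_d)$, $z_0=0$, $\tau_0=\tau_1=1$, a unit vector $e$, and

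$$b_0=P^{-1/2}\sum_\mu x_\mu,\qquad b_1(z)=e\,P^{-1/2}\sum_\mu\Big(\frac{\langle x_\mu,z\rangle^2}{|z|^2}-1\Big),\qquad b_1(0)=0.$$

Condition (S1) is immediate, and all second differences vanish. The two drifts are uncorrelated. In the Gaussian model, $Y=\langle e,z_2-z_1\rangle$ therefore has law $\mathcal N(0,3)$.

In the true model, $\mathbb E[\sum_\mu x_\mu x_\mu^\top\mid b_0]=b_0b_0^\top+(P-1)I$ and $\mathbb E[b_0b_0^\top\mid z_1]=z_1z_1^\top/4+I/2$. Hence $\mathbb EY=(d-1)/(2\sqrt P)$. The variational formula for entropy gives $\mathrm{KL}\ge(\mathbb EY)^2/6$, as claimed. □

**Corollary 3.** Part 1 follows from $\mathbb P(E)\log(1/\mathbb G(E))\le\mathrm{KL}+\log2$. For part 2, a joint moment of order $r$ is the probability of an event involving $r$ independent runs of one trained model. These runs form a single sampler in $\mathbb R^{rd}$ with a stable drift, so Theorem 1 and Pinsker's inequality apply. For part 3, apply Lemma 5 to $F_z=1\{|x_\mu-z|\le r_d\}$ with $a=1/d$, and sum over $\mu$. □

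## B STABILITY OF KERNEL DENOISERS

Dividing the kernel by $\kappa^2$, we take $\kappa=1$. Define $\Phi_x:\mathcal H\to L^2(s,\epsilon)$ by $\Phi_xg=g(\rho_sx+\sigma_s\epsilon,s)$. Put

$$A_x=\Phi_x^*\Phi_x,\qquad\Sigma=\mathbb EA_x,\qquad B=I+P\Sigma,\qquad|g|_B^2=\langle g,Bg\rangle.$$

By (A1), $\mathrm{Tr}A_x\le C$. A subscript $\nu$ refers to $x_\nu$, and a prime refers to $x'_\nu$.

### B.1 DELOCALIZATION

**Lemma 8.** *For deterministic $g\in\mathcal H$ and $x\sim p$, we have $|\Phi_xg|\prec P^{-1/2}|g|_B$, uniformly in $g$.*

*Proof.* Let $|g|=1$. By Minkowski's inequality, it suffices to prove $\|g\|_r\prec\|g\|_2+P^{-1/2}$ for the noisy input at one level $s$ and in one mixture component. Let $g_i(z)$ be the multilinear norm of $\nabla^ig(z,s)$. By (A1), $g_i\le C_id^{-i/2}$, and hence $|\nabla^ig|_{\rm HS}\le C_i$.

*The noise.* Fix $x$, and let $w_h$ be the energy of $g$ in Hermite degree $h$ as a function of $\epsilon$. Then

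$$\sigma_s^{2i}\,\mathbb E_\epsilon|\nabla^ig|_{\rm HS}^2=\sum_hh(h-1)\cdots(h-i+1)\,w_h.$$

Split the sum at $h=d^\delta$, and bound the tail using the same identity at an order $j>i$. This gives $\mathbb E_\epsilon g_i^2\le C_j(d^{i\delta}\mathbb E_\epsilon g^2+d^{(i-j)\delta})$. Taking $\delta$ small and then $j$ large, we get $\|g_i\|_2\prec\|g\|_2+P^{-1/2}$ conditionally on $\vartheta$.

*The fibre.* Given $\vartheta$, the noisy input has Poincaré constant $K\prec1$. The Poincaré inequality for $|F|^{r/2}$ gives $\|F\|_r\le2\|F\|_{r/2}+r\sqrt K\|\nabla F\|_r$. Since $|\nabla g_i|\le g_{i+1}$, it follows that $\|g_i\|_r\prec\|g_i\|_2+\|g_{i+1}\|_r$. Iterate until $d^{-i/2}\le P^{-1/2}$. This proves the claim conditionally on $\vartheta$.

*The manifold.* Regard $g$ as a map $U(\vartheta)\in L^2(v,\epsilon)$ on the cube, of dimension $d_0$ say. All its derivatives are bounded. Use a Taylor expansion on a subcube of side $h$, together with the equivalence of norms on polynomials of degree below $j$. This gives

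$$\sup_\vartheta|U(\vartheta)|\le C_j\big(h^{-d_0/2}\|U\|_{L^2(d\vartheta)}+h^j\big).$$

Take $h=d^{-\delta}$ and $j$ large, and use the lower bound on the density of $\vartheta$. □

### B.2 PROOF OF THEOREM 2

Fix $\mu$. Sums over $\nu$ exclude it, and $G=(I+\sum_\nu A_\nu)^{-1}$.

**A uniform comparison.** Let $\ell\ge1$ be the least number such that

$$B\preceq\ell\,G^{-1},\qquad\sum_\nu(A_\nu+A'_\nu)\preceq\ell B.$$

We use the following consequence of the operator Bernstein inequality (Minsker, 2017). Suppose independent centred self-adjoint operators satisfy $\|Y_\nu\|\le\beta$, $\sum\mathbb EY_\nu^2\preceq\beta I$ and $\mathrm{Tr}\sum\mathbb EY_\nu^2\le\beta T$, with $T\ge1$. Then $\|\sum Y_\nu\|\le1/4$ outside probability $CTe^{-1/(C\beta)}$.

Apply this to $A_\nu-\Sigma$ conjugated by $(d^\delta I+P\Sigma)^{-1/2}$, with $\beta=Cd^{-\delta}$ and $T=CP$, and likewise to $A'_\nu-\Sigma$. It gives $\ell\le Cd^\delta$ outside a negligible event. Since $\ell\le CP$ always, $\ell\prec1$.

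Write $\lesssim$ for an inequality up to a factor $C\ell^C$. A superscript $\nu$ means that $x_\nu$ is replaced by $x'_\nu$. We have $G^\nu\preceq CG$, because $A_\nu\preceq CI$. Therefore

$$|Gv|_B+|G^\nu v|_B\lesssim|v|_{B^{-1}}\le|v|,\qquad\Big|\sum_\nu(\Phi_\nu^*r_\nu+\Phi_\nu'^*r'_\nu)\Big|_{B^{-1}}^2\lesssim\sum_\nu(|r_\nu|^2+|r'_\nu|^2).\tag{14}$$

**First differences.** Let $y=\langle u,\epsilon\rangle$ and $\hat f_u=\langle u,\hat f\rangle$. Comparison with $f=0$ gives $|\hat f_u|_{\mathcal H}^2\le P$, which is the required polynomial bound. Define

$$g_1=G\phi(z,s),\qquad g_2=G\sum_\nu\Phi_\nu^*y.$$

By Eq. (14), $|g_i|_B\lesssim\beta_i$, where $\beta_1=1$ and $\beta_2=\sqrt P$. By the Woodbury identity, inserting a sample $x$ at index $\mu$ changes $\hat f_u(z,s)$ by

$$I_x=\langle h,Se\rangle,\qquad h=\Phi_xg_1,\quad e=y-\Phi_xg_2,\quad S=(1+\Phi_xG\Phi_x^*)^{-1}.\tag{15}$$

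Lemma 8 gives $|h|\prec_\mu P^{-1/2}$ and $|e|\prec_\mu1$. Since $\Delta_\mu\hat f_u(z,s)=I_{x_\mu}-I_{x'_\mu}$, this proves (S1).

**Second differences.** We first claim that, for $i=1,2$,

$$\sum_\nu|\Delta_\nu g_i|_B^2+\Big|\sum_\nu\zeta_\nu\Delta_\nu g_i\Big|_B^2\lesssim\beta_i^2.\tag{16}$$

Put $y_1=0$ and $y_2=y$. The residuals $r_\nu=y_i-\Phi_\nu g_i$ and $r'_\nu=y_i-\Phi'_\nu g_i$ have total squared norm $\lesssim\beta_i^2$. Let $\tilde r_\nu,\tilde r'_\nu$ be the corresponding residuals of $g_i^\nu$. Subtracting the normal equations gives

$$\Delta_\nu g_i=G^\nu(\Phi_\nu^*r_\nu-\Phi_\nu'^*r'_\nu)=G(\Phi_\nu^*\tilde r_\nu-\Phi_\nu'^*\tilde r'_\nu).$$

The first expression bounds the first term in Eq. (16). It also gives $|\tilde r_\nu|+|\tilde r'_\nu|\le C(|r_\nu|+|r'_\nu|)$. The second expression has the same $G$ for every $\nu$, so Eq. (14) bounds the second term.

Now expand Eq. (15):

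$$\Delta_\nu I_x=\langle\Delta_\nu h,Se\rangle+\langle h,S\Delta_\nu e\rangle-\langle\Delta_\nu h,S\Delta_\nu e\rangle+\langle h^\nu,(\Delta_\nu S)e^\nu\rangle.$$

Multiply by $\zeta_\nu$ and sum. By Lemma 8 and Eq. (16), the first two sums are $\prec_\mu P^{-1/2}$. So is the third, because $P^{-1}\sum_\nu|\Delta_\nu g_1|_B|\Delta_\nu g_2|_B\lesssim P^{-1/2}$. For the fourth,

$$\|\Delta_\nu S\|\le\|\Phi_xG(A'_\nu-A_\nu)G^\nu\Phi_x^*\|\prec_\mu P^{-1}.$$

Indeed, $\|\Phi_xG\Phi_\nu^*\|_{\rm HS}^2=\mathbb E_{s,\epsilon}|\Phi_xG\phi(\rho_sx_\nu+\sigma_s\epsilon,s)|^2\prec_\mu P^{-1}$, and the same holds with $G^\nu$ or $\Phi'_\nu$. Each term of the fourth sum is therefore $\prec_\mu P^{-3/2}$. All bounds are uniform in $(z,u,\zeta)$, since $\ell$ does not depend on them. This proves (S2). □

## C SOLUTION AT THE CRITICAL SAMPLE SIZES

We keep $\kappa=1$ and the operators of Appendix B. The model satisfies (A1) and (A2). Write $\approx$ for equality up to $O_\prec(d^{-1/2})$, and put $\hat z=z/\sqrt d$ and $D=d^k/k!$.

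For $z=\rho x+\sigma\epsilon$, the standard identities for harmonic polynomials give

$$\mathbb E_\epsilon\psi_j(z)=\rho^j\psi_j(x),\qquad\mathbb E\,\psi_i(z)\psi_j(z)^\top=\delta_{ij}\,j!\,d^{-j}I,\qquad\mathbb E\,\psi_j(z)\epsilon^\top=0\ \ (j\ne1).\tag{17}$$

Moreover $|\psi_j(z)-\hat z^{\otimes j}|\le Cd^{-1/2}$ for bounded $\hat z$. The cutoff changes Gaussian integrals by exponentially small amounts, so we omit it from them.

### C.1 MEAN PREDICTOR

Consider one noise level. Let $x=x_\mu$, and let $\hat f^-$ be the denoiser trained without it.

**Fluctuations.** Burkholder's inequality gives $\|F-\mathbb EF\|_r\le C_r(\sum_\nu\|\Delta_\nu F\|_r^2)^{1/2}$ for $r\ge2$. For bounded deterministic $v,v'\in\mathcal H$, Woodbury and Lemma 8 then give

$$\langle v,(G-\mathbb EG)v'\rangle\prec P^{-1/2},\qquad\langle v,\hat f_u-\mathbb E\hat f_u\rangle\prec\begin{cases}1&\text{always},\\d^{-1/2}&\text{if }v\in\mathcal H_j,\ j\ne k.\end{cases}\tag{18}$$

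For the last case, it suffices by Eq. (15) to show $|\Phi_xGv|\prec(Pd)^{-1/2}$. On $\mathcal H_j$, the operator $B$ is a scalar of order $1+d^{k-j}$. If $j<k$, Eq. (14) gives $|Gv|_B\prec d^{-1/2}$. If $j>k$, write $Gv=v-G\sum_\nu A_\nu v$. Gaussian hypercontractivity gives $|\Phi_xv|\prec(Pd)^{-1/2}$, and Eq. (14) then gives $|G\sum_\nu A_\nu v|_B\prec d^{-1/2}$. Lemma 8 finishes both cases. The same bounds hold for $\hat f^-$.

**Symmetry.** By rotation invariance, $\mathbb EG$ is a scalar $g_j$ on each $\mathcal H_j$, and $\mathbb E\hat f^-(z)=\bar az$. Here $\bar a\prec1$, because $|\hat f_u^-|_B\prec\sqrt P$. From $I-\sum_\nu A_\nu\preceq G\preceq I$ and $G\preceq\ell B^{-1}$, we get $g_j\approx1$ for $j>k$ and $g_j\approx0$ for $j<k$.

By Eq. (18), the integral kernel of $\Phi_xG\Phi_x^*$ is $\approx\bar R:=\sum_j\gamma_jg_j\rho^{2j}$. Hence, in operator norm,

$$S\approx1-\bar\theta\,\mathbb E_\epsilon,\qquad\bar\theta=\bar R/(1+\bar R).\tag{19}$$

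**The ridge.** Let $G_+$ be the resolvent with all $P$ samples. Then $I=G_++\sum_{\nu=1}^PA_\nu G_+$ and $\Phi_xG_+=S\Phi_xG$. For a unit $v\in\mathcal H_k$, Eqs. (17) and (19) give

$$1=\mathbb E\langle v,G_+v\rangle+P\,\mathbb E\langle\Phi_xv,S\Phi_xGv\rangle\approx g_k\big[1+\alpha\gamma_k(1-\bar\theta\rho^{2k})\big].$$

Thus $\bar R\approx F(\bar R)$, where $F(R)$ is the right side of the first equation in (5). The function $F$ is bounded and concave on $[0,\infty)$, with $F(0)>0$. So it has a unique fixed point $R$, at which $F'(R)=\alpha\eta^2<1$. Concavity also gives $|F(\bar R)-\bar R|\ge F(0)|\bar R-R|/R$. Therefore $\bar\theta\approx\theta$ and $\gamma_kg_k\approx1/\Lambda$.

**The slope.** The normal equation is $\hat f_u=\sum_\mu\Phi_\mu^*S_\mu e_\mu$, with $S_\mu$ and $e_\mu$ as in Eq. (15). Pair it with the linear function $\langle u,\cdot\rangle$, whose squared $\mathcal H$-norm is $d/\gamma_1$. Taking expectations and dividing by $P$ gives $0\approx\sigma-\bar a(1-\theta\rho^2)$. Thus $\bar a\approx\sigma J$. By Eq. (15), the same holds for the slope of $\mathbb E\hat f$.

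### C.2 COVARIANCE

By Eq. (18), only degree $k$ contributes. Write that part of $\hat f_u(z)$ as $\langle\psi_k(z)\otimes u,\Theta\rangle$, where $\Theta\in\mathcal H_k\otimes\mathbb R^d$ and $|\Theta|^2\le CPd$. Primes now denote a second noise level, which may equal the first. Let $\mathcal U$ exchange the first and last tensor indices and then project onto $\mathcal H_k\otimes\mathbb R^d$. For $\mathcal V\in\{I,\mathcal U\}$, put

$$s_{\mathcal V}=\mathbb E\langle\Theta,\mathcal V\Theta'\rangle/(Dd).$$

**Leaving one sample out.** Let $z=\rho x+\sigma\epsilon$, and let $w=S(\epsilon-\hat f^-(z))$ be the vector of training residuals at $x$. Its $L^2(\epsilon)$-norm is $O_\prec(\sqrt d)$. By Eq. (19), it equals $(1-\theta\mathbb E_\epsilon)(\epsilon-\hat f^-(z))$ up to $O_\prec(1)$ in that norm. The normal equation and Woodbury give

$$\Theta=\gamma_k\sum_\mu\mathbb E_\epsilon[\psi_k(z_\mu)\otimes w_\mu],\qquad\Theta'-\Theta'^-=\mathbb E_{\epsilon'}[\Gamma\otimes w'].$$

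Here $z'=\rho'x+\sigma'\epsilon'$ with $\epsilon'$ independent, and $\Gamma$ is $\sqrt{\gamma_k}$ times the degree-$k$ part of $G'\phi(z')$. In particular, $|\Gamma|\le C$ and $|\Theta'-\Theta'^-|\prec\sqrt d$. By exchangeability,

$$\frac{s_{\mathcal V}}{\gamma_k}\approx\frac\alpha d\,\mathbb E\langle\psi_k(z)\otimes w,\mathcal V\Theta'^-\rangle+\frac\alpha d\,\mathbb E\langle\psi_k(z)\otimes w,\mathcal V(\Gamma\otimes w')\rangle.$$

The tensor $\mathcal V\Theta'^-$ is independent of $x$ and defines a degree-$k$ vector field of $L^2$-norm $O(\sqrt d)$. By Eq. (17), the first term is $\approx-\alpha(1-\theta\rho^{2k})s_{\mathcal V}$.

In the second term, the projection in $\mathcal U$ may be dropped and $\psi_k(z)$ replaced by $\hat z^{\otimes k}$. Then $\Gamma$ enters only through its contraction with $\hat z^{\otimes(k-1)}$. This is a vector in $\mathbb R^d$ whose coordinates fluctuate by $O_\prec(P^{-1/2})$ given $(z,z')$, by Eq. (18). Since $k\ge2$, the vector is $\approx(\rho\rho')^{k-1}\hat z'/\Lambda'$. Therefore

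$$\Lambda\Lambda's_I\approx\alpha(\rho\rho')^k\,\frac{\mathbb E\langle w,w'\rangle}d,\qquad\Lambda\Lambda's_{\mathcal U}\approx\alpha(\rho\rho')^{k-1}\,\frac{\mathbb E\langle w,z'\rangle\langle w',z\rangle}{d^2}.$$

Equations (17) and (18) give

$$\mathbb E\langle w,w'\rangle/d\approx(1-\theta)(1-\theta')\big[\rho\rho'\bar a\bar a'+(\rho\rho')^ks_I\big],\qquad\langle w,z'\rangle/d\approx-(1-\theta)\bar a\rho\rho'.$$

The second relation holds in $L^2(\epsilon,\epsilon')$ and uses $\langle\hat f^-(z)-\bar az,z'\rangle\prec\sqrt d$. With $\beta=\sigma J\eta\rho^{1-k}$, we conclude that

$$s_I\approx\frac{\alpha\beta\beta'}{1-\alpha\eta\eta'},\qquad s_{\mathcal U}\approx\alpha\beta\beta'.\tag{20}$$

**From traces to pointwise covariances.** Let $\mathcal T:\mathcal H_k\otimes\mathbb R^d\to\mathcal H_{k-1}$ contract the last index with the first. Under $O(d)$, the space $\mathcal H_k\otimes\mathbb R^d$ is the sum of three inequivalent absolutely irreducible representations (Fulton & Harris, 1991, §19.5):

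- $\mathcal H_{k+1}$, on which $\mathcal U=1$;
- the traceless tensors of shape $(k,1)$, on which $\mathcal U=-1/k$;
- $(\ker\mathcal T)^\perp\cong\mathcal H_{k-1}$.

Their dimensions, divided by $Dd$, are $1/(k+1)$, $k/(k+1)$ and $0$, up to $O(1/d)$. By Schur's lemma, $\mathbb E\Theta=0$ and

$$\mathbb E\,\Theta\Theta'^\top=\omega_1I+\omega_2\,\mathcal U+\omega_3\mathcal T^*\mathcal T.$$

For deterministic inputs with $|\hat z|^2,|\hat z'|^2\le q_*$ and $q=\langle\hat z,\hat z'\rangle$, it follows that

$$\mathrm{Cov}\big(\hat f(z),\hat f'(z')\big)=\omega_1q^kI+q^{k-1}\big(\omega_2\hat z'\hat z^\top+\omega_3\hat z\hat z'^\top\big)+O_\prec\big(d^{-1/2}(1+\max_i|\omega_i|)\big)\tag{21}$$

in operator norm. The left side is $O_\prec(1)$. For unit vectors with $q=1/2$, the three matrices on the right are linearly independent, uniformly in $d$. Hence all $\omega_i\prec1$.

Finally, $\mathrm{Tr}\,\mathcal U=O(D)$, $\mathrm{Tr}\,\mathcal U^2=Dd/k+O(D)$, and $\mathrm{Tr}\,\mathcal T^*\mathcal T\le d\dim\mathcal H_{k-1}=O(D)$. Taking traces against $I$ and $\mathcal U$ gives $\omega_1\approx s_I$ and $\omega_2\approx ks_{\mathcal U}$.

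### C.3 PROOF OF THEOREM 4

We first work under $\mathbb G[m,\mathsf C]$. Put $\Omega_{jl}=k\alpha c_jc_lq_{jl}^{k-1}$, and define the vectors

$$y_j=z_{j+1}-a_jz_j,\qquad\mathsf w_j=y_j-\sum_{l<j}\Omega_{jl}r_{jl}z_l.$$

Then $z_j$ is the same linear combination of $(z_0,\mathsf w)$ as $Z_j$ is of $(Z_0,w)$. The matrix $M$ is positive definite, by the Schur product theorem and the geometric series in Eq. (7).

We prove the following by induction on $n$. Outside probability $Ce^{-d^{1/3}}$, the Gram matrix of $(z_0,\mathsf w_0,\dots,\mathsf w_{n-1})/\sqrt d$ is within $O_\prec(d^{-1/4})$ of the covariance of $(Z_0,w_0,\dots,w_{n-1})$. The case $n=0$ is Gaussian concentration.

Assume the claim at $n$. Then $\langle\hat z_j,\hat z_l\rangle=q_{jl}+O_\prec(d^{-1/4})$ for $j,l\le n$, so the cutoff is inactive. Given the past, $y_n$ has the law of the last block of a Gaussian vector, conditioned on its earlier blocks being $y_0,\dots,y_{n-1}$. By Section C.1 and Eqs. (20) and (21), this vector has mean $O_\prec(1)$ and covariance blocks

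$$\mathcal K_{jl}=M_{jl}I+\Omega_{jl}\,\hat z_l\hat z_j^\top+O_\prec(1)\,\hat z_j\hat z_l^\top+O_\prec(d^{-1/4}).$$

Also $\mathcal K\succeq(\min_j\tau_j)I$.

Let $(v_l)_{l<n}$ solve $\sum_{l<n}M_{jl}v_l=\mathsf w_j$ for $j<n$. The induction hypothesis gives $\langle z_j,v_l\rangle/d=r_{jl}+O_\prec(d^{-1/4})$ for $j\le n$. Since $r_{jl}=0$ for $l\ge j$, the third term of $\mathcal K$ contributes only to the error:

$$\sum_{l<n}\mathcal K_{jl}v_l=\sum_{l<n}M_{jl}v_l+\sum_{l<j}\Omega_{jl}r_{jl}z_l+O_\prec(d^{1/4}),\qquad j\le n.$$

For $j<n$, the right side is $y_j+O_\prec(d^{1/4})$. Thus $v=\mathcal K_{<n}^{-1}y_{<n}+O_\prec(d^{1/4})$. The case $j=n$ now shows that the conditional mean of $\mathsf w_n$ is

$$M_{n,<n}M_{<n}^{-1}\mathsf w_{<n}+O_\prec(d^{1/4}).$$

The conditional covariance of $\mathsf w_n$ is a Schur complement of $\mathcal K$. It equals $(M_{nn}-M_{n,<n}M_{<n}^{-1}M_{<n,n})I$, plus a matrix of bounded rank and norm $O_\prec(1)$, plus an error of norm $O_\prec(d^{-1/4})$. The leading terms are the conditional mean and variance of $w_n$ given $w_{<n}$. Concentration of Gaussian linear and quadratic forms completes the induction.

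By Theorems 1 and 2, $\mathrm{KL}(\mathbb P\,\|\,\mathbb G[m,\mathsf C])\prec d^{2-k}\le1$. The entropy inequality of Section A.6 then bounds the $\mathbb P$-probability of the exceptional event by $O_\prec(d^{-1/3})$. Outside that event, $\langle z_n,z_l\rangle/d=q_{nl}+O_\prec(d^{-1/4})$. □
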